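# On Optimal Massive MIMO Detection with Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based multi-input multi-output (MIMO) detectors promise optimal accuracy at a cost of $\mathcal O(N_tN_r)$ for $N_t$ transmit and $N_r$ receive antennas. Universal approximation does not justify this promise, because it lets the network grow with the array. We determine when the promise holds for the ChannelNet architecture of Ye and Liang. Let $s$ be the signal-to-noise ratio (SNR) of the weakest eigenmode, and let $\kappa$ be the condition number of the channel Gram matrix. For large $s\ge(2+\epsilon)\log\kappa$, one ChannelNet with fixed weights has symbol error rate at most $(\mathrm{SER}^*)^{1-e^{-cs}}$, where $\mathrm{SER}^*$ is the minimum over all detectors. This holds for every channel matrix with these parameters and every number of antennas. No randomness, sparsity or incoherence of the channel is assumed. For $s\ge(6+\epsilon)\log\kappa$, the error rate is within a factor $1+e^{-cs}$ of the minimum. The threshold $2\log\kappa$ is sharp. Below it, there are channels on which retaining any fixed fraction of the optimal error exponent requires the product of width and depth to grow linearly with $N_t$.

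## I. Introduction

A massive MIMO receiver must separate many data streams at a cost that scales well with the array. Maximum likelihood (ML) detection is NP-hard in the worst case [2], and sphere decoding has exponential expected complexity at fixed SNR [3]. Reading the channel matrix takes $N_tN_r$ operations. It is natural to ask when a constant multiple of this cost suffices to match the error rate of ML detection.

Existing answers at fixed SNR rely on a statistical model of the channel. Approximate message passing (AMP) is asymptotically optimal for independent and identically distributed (*i.i.d.*) Gaussian channels in certain regimes [5]. Orthogonal AMP extends the approach to unitarily invariant channels [6]. These results do not cover an arbitrary given matrix, whose streams may interfere through a few strong couplings and many weak ones.

Ye and Liang [1] proposed ChannelNet, which alternates products with the channel matrix and antenna-wise neural networks. They observed near-ML performance, showed that a fixed network costs $\mathcal O(N_tN_r)$, and proved that ChannelNet can approximate the ML detector. Their approximating network depends on the number of antennas, so the last two statements cannot be combined. They left guarantees for networks of limited size as an open problem.

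In this paper, we solve that problem at high SNR for channels of bounded condition number. Our contributions are as follows:

- We prove that near-optimal detection is local on every such channel. Once $s$ exceeds $(2+\epsilon)\log\kappa$, each symbol can be detected with almost the optimal error exponent from a bounded number of statistics, even if the Gram matrix is dense.
- We construct one deterministic ChannelNet that achieves this performance on all these channels, in all dimensions.
- We show that the constant $2$ cannot be improved. The required product of width and depth jumps from $\mathcal O(1)$ to $\Omega(N_t)$ at this threshold.

Section II gives the model and earlier work. Section III describes the detector, Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Bold letters denote vectors and matrices, and $\mathbf x_B$ is the restriction of $\mathbf x$ to an index set $B$. Logarithms are natural, and $Q$ is the standard Gaussian tail function. An MLP is a multi-layer perceptron with ReLU activations. Every continuous piecewise linear map with finitely many pieces is an MLP [18].

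### B. Massive MIMO Detection Problem

We use the real-valued model
$$
\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf H\in\mathbb R^{N\times K},\qquad \mathbf n\sim\mathcal N(0,\mathbf I_N).
$$
The vector $\mathbf x$ is uniform on $\mathcal X^K$, where $\mathcal X=\{\pm1,\pm3,\dots,\pm(M-1)\}$ and $M$ is a fixed even integer. After scaling, this includes complex systems with square $M^2$-QAM and known noise power, with $K=2N_t$ and $N=2N_r$. Put $\mathbf J=\mathbf H^T\mathbf H$ and $\mathbf z=\mathbf H^T\mathbf y$. The vector $\mathbf z$ is a sufficient statistic for $\mathbf x$.

**Definition 1 (Channel Class).** For $s\ge4$ and $\kappa\ge1$, the class $\mathcal H(s,\kappa)$ consists of all matrices, of all sizes, with $s\mathbf I\preceq\mathbf J\preceq\kappa s\mathbf I$.

The symbol error rate $\mathrm{SER}_f(\mathbf H)$ of a detector $f$ is its expected fraction of wrong symbols, with $\mathbf H$ fixed. Let $P_i^*$ be the minimum error probability for $x_i$, and put $\mathrm{SER}^*(\mathbf H)=K^{-1}\sum_iP_i^*$. In particular, $\mathrm{SER}^*\le\mathrm{SER}_{\rm ML}$. On $\mathcal H(s,\kappa)$,
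$$
e^{-\kappa s}\le Q(\sqrt{\kappa s})\le P_i^*\le2Q(\sqrt s)\le e^{-s/2}. \tag{1}
$$
The lower bound follows by revealing the other symbols, and the upper bound by zero-forcing.

### C. Linear and Iterative MIMO Detectors

Linear detectors generally lose a fixed fraction of the error exponent [4]. For example, let $\mathbf J=s\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so that $\kappa=3$. Zero-forcing then has error rate $(\mathrm{SER}^*)^{3/4+o(1)}$ as $s\to\infty$.

The guarantees in [5], [6] concern random ensembles. So does the recent detector of Papailiopoulos [7], which reaches the ML threshold in polynomial time for square Gaussian channels and binary symbols. Our achievability results hold for each matrix separately, at an SNR that does not grow with the dimension.

### D. Local Inference

The closest precedent for our locality theorem is graphlet screening [8]. It attains the minimax Hamming rate in sparse regression by searching small connected sets of strongly correlated variables. It assumes a sparse Gram matrix and a signal density that vanishes with the dimension. Kudekar and Macris [9] proved decay of correlations at low noise for sparse graph codes. Here the interference may be dense, and a positive fraction of the symbols is in error.

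Our proof adapts the exchange of two samples on a disagreement cluster, which van den Berg [10] used for Markov fields. With dense interference, a cluster cannot be isolated exactly. We define clusters whose remaining interaction is small.

### E. Lower Bounds

For Gaussian matrices, AMP is optimal among first order methods with a fixed number of iterations [11], [12]. Our converse is less precise about the error, but allows linearly many matrix-vector products and arbitrary processing. It uses a truncated change of measure, an idea applied to matrix-vector queries in [13].

## III. Method

### A. Architecture

We use ChannelNet-MLP as specified in [1, Algorithm 1], with width $d$ and depth $L$. Starting from $\mathbf R^{(1)}=\mathbf y$ and $\mathbf Z^{(0)}=0$, it computes
$$
\begin{aligned}
\mathbf Z^{(t)}&=\mathbf Z^{(t-1)}+\mathbf H^T\phi^{(t)}(\mathbf R^{(t)}),\\
\mathbf F^{(t)}&=\psi^{(t)}(\mathbf Z^{(t)}),\\
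\mathbf R^{(t+1)}&=\mathbf H\mathbf F^{(t)}-\mathbf y\mathbf 1_d^T .
\end{aligned} \tag{2}
$$
The MLPs $\phi^{(t)}$ and $\psi^{(t)}$ act on each row separately. Row $i$ of $\mathbf F^{(L)}$ contains $M$ scores, and the largest determines $\hat x_i$. The same weights define a detector for every $N$ and $K$.

### B. Windowed Detection

The network will emulate a detector with three stages.

**Splitting:** Put $s'=s-1$ and $\mathbf G=\mathbf J-s'\mathbf I$, so that $\mathbf I\preceq\mathbf G\preceq\kappa s\mathbf I$. With an independent standard Gaussian vector $\mathbf g$, form
$$
\mathbf v=\mathbf J^{-1}\mathbf z+(\mathbf I/s'-\mathbf J^{-1})^{1/2}\mathbf g. \tag{3}
$$
Then $\mathbf v-\mathbf x\sim\mathcal N(0,\mathbf I/s')$, and its cross-covariance with $\mathbf H^T\mathbf n$ is $\mathbf I$. Hence
$$
\boldsymbol\xi=\mathbf H^T\mathbf n-s'(\mathbf v-\mathbf x)
$$
has law $\mathcal N(0,\mathbf G)$ and is independent of $(\mathbf x,\mathbf v)$.

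**Soft cancellation:** Let $m(v_j)=\mathbb E[x_j\mid v_j]$ and $\tilde{\mathbf x}=\mathbf x-m(\mathbf v)$. Form
$$
\mathbf r=\mathbf z-s'\mathbf v-\mathbf G\,m(\mathbf v)=\mathbf G\tilde{\mathbf x}+\boldsymbol\xi. \tag{4}
$$
The pair $(\mathbf v,\mathbf r)$ is a function of $(\mathbf z,\mathbf g)$ and determines $\mathbf z$. It therefore gives the same posterior for $\mathbf x$ as $\mathbf y$ does.

**Local decision:** Each symbol is detected from a few entries of $\mathbf v$ and $\mathbf r$.

**Definition 2 (Window).** Join distinct indices $j,l$ by an edge when $|J_{jl}|\ge\delta$. A *$(b,\delta)$-window* of $i$ is a connected set $B\ni i$ with $|B|\le b$. We write $P_i(B)$ for the minimum error probability for $x_i$ given $(\mathbf v_B,\mathbf r_B)$.

### C. Connections with Existing Architectures

Exploiting the sparsity of errors after a linear stage is a known detection strategy [14]. The difficulty for ChannelNet is that an antenna is told neither its window nor the right decision rule.

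We transport the window statistics with random sign sketches [15], which act as random node features [16]. Each antenna then selects its rule using transmissions simulated inside the forward pass. This resembles the per-channel training of MMNet [17], although no weight changes here. All the randomness is extracted from the receiver noise, so the final network is deterministic.

## IV. Expressive Power Analysis

### A. Main Results

For a sufficiently large constant $C_M$ that depends only on $M$, define
$$
\theta=C_M\,s^2\sqrt\kappa\,e^{-s/4}. \tag{5}
$$
The first theorem does not depend on any architecture.

**Theorem 1.** *Suppose $\theta<1$. There are $b<\infty$ and $\delta>0$, depending only on $(s,\kappa,M)$, such that for every $\mathbf H\in\mathcal H(s,\kappa)$, every index $i$ has a $(b,\delta)$-window $B$ with*
$$
P_i(B)\le(P_i^*)^{1-\theta/2}.
$$

The next theorem is our main result.

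**Theorem 2.** *Suppose $\theta<1$. There is a ChannelNet $f$, whose width, depth and weights depend only on $(s,\kappa,M)$, such that*
$$
\mathrm{SER}_f(\mathbf H)\le\mathrm{SER}^*(\mathbf H)^{1-\theta}\qquad\text{for every }\mathbf H\in\mathcal H(s,\kappa).
$$

**Corollary 1.** *Fix $\epsilon>0$. There is $c>0$ such that the following hold throughout $\mathcal H(s,\kappa)$ when $s$ is large enough in terms of $(\epsilon,M)$.*

1. *If $s\ge(2+\epsilon)\log\kappa$, then $\theta\le e^{-cs}$ and $\mathrm{SER}_f\le(1+e^{-cs})\,\mathrm{SER}^*+\exp(-e^{cs})$.*
2. *If $s\ge(6+\epsilon)\log\kappa$, then $\mathrm{SER}_f\le(1+e^{-cs})\,\mathrm{SER}^*$.*

For any channel distribution, Theorem 2 and Jensen's inequality give
$$
\mathbb E\,\mathrm{SER}_f\le(\mathbb E\,\mathrm{SER}^*)^{1-\theta}+\mathbb P\big(\mathbf H\notin\mathcal H(s,\kappa)\big).
$$
This applies at sufficiently high fixed SNR to the Rayleigh and exponentially correlated ensembles with $N_r=2N_t$ tested in [1]. Their condition numbers stay bounded, with probability tending to one, as the array grows.

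For the converse, a *$T$-query detector* receives $\mathbf y$ and accesses $\mathbf H$ through at most $T$ adaptively chosen products of $\mathbf H$ or $\mathbf H^T$ with a vector. Its other computations are unrestricted. By (2), ChannelNet is a $2dL$-query detector.

**Theorem 3.** *Fix $\epsilon>0$, let $s$ be large enough in terms of $(\epsilon,M)$, and suppose $(1+\epsilon)s\le2\log\kappa$. There are $c>0$ and, for each large $K$, a random channel in $\mathcal H(s,\kappa)$ with $K$ columns and at most $2K$ rows, such that each of the following has probability tending to one as $K\to\infty$.*

1. *The ML detector makes at most $\exp(-e^{\epsilon s/4})K$ symbol errors.*
2. *Any given $cK$-query detector makes at least $Q(\sqrt s)K/(6400M^3)$ symbol errors.*

On these channels, a ChannelNet with $dL\le cK/2$ attains at most a fraction $\mathcal O(se^{-\epsilon s/4})$ of the optimal exponent $\log(1/\mathrm{SER}^*)$. Above the threshold, a network of fixed size attains a fraction tending to one as $s\to\infty$.

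### B. Complexity Analysis

**Number of multiplications:** The network in Theorem 2 uses at most $2dLNK+\mathcal O(N+K)=\mathcal O(N_tN_r)$ multiplications. It needs no preprocessing and never forms $\mathbf J$. In the regime of Theorem 3, the dense channel layers of a near-optimal ChannelNet cost $\Omega(N_t^2N_r)$.

**Number of training samples:** Let $\mathcal F$ be any finite class of networks containing $f$. One example is obtained by fixing its architecture and its set of weight values. Draw $n$ labeled samples from any channel distribution on $\mathcal H(s,\kappa)$. By Hoeffding's inequality, with probability at least $1-\eta$, a minimizer of the empirical SER over $\mathcal F$ has mean error rate at most
$$
(\mathbb E\,\mathrm{SER}^*)^{1-\theta}+\sqrt{2\log(2|\mathcal F|/\eta)/n}.
$$
The required number of samples is therefore also independent of the array size.

**Scope:** The constructed network is far larger than those trained in [1], and we do not claim that gradient descent finds it. Its weights use the noise power. The threshold concerns the worst channel in the class, so particular ensembles may be easy at lower SNR.

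## V. Conclusion and Future Directions

A single ChannelNet achieves almost the optimal error exponent, at cost $\mathcal O(N_tN_r)$, on every channel whose weakest-mode SNR is large and exceeds $(2+\epsilon)\log\kappa$. The constant $2$ is best possible. It remains open whether the multiplicative guarantee in Corollary 1(2) holds down to this threshold, and whether the loss can be made arbitrarily small at fixed $s$. Practical bounds on the network size and guarantees for gradient training are also open.

## Appendix A: Proof of Theorem 1

**Proof Sketch:** We compare the transmitted vector with a sample from the posterior given a window. If they disagree at $i$, we grow a cluster of disagreements from $i$. With high probability, the cluster is small and interacts weakly with the other coordinates. Exchanging the two vectors on it then nearly preserves their joint probability, which forces the local and optimal decisions to have similar risks.

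Fix $\mathbf H$, $i$ and an integer $k\ge1$ to be chosen later. Put
$$
p=e^{-s'/2},\qquad D=\frac1{4e^2Mp}.
$$
If $C_M$ is large, $\theta<1$ makes $s\sqrt{\kappa p}$ smaller than any prescribed constant depending on $M$. In particular, $D\ge1$.

The entries of $\tilde{\mathbf x}$ are *i.i.d.* and centered. Comparing the conditional mean with the symbol nearest to $v_j$ gives
$$
|\tilde x_j|\le2M,\qquad\mathbb E\tilde x_j^2\le4M^2\cdot2Q(\sqrt{s'})\le4M^2p. \tag{6}
$$

**Construction of the window:** A *pattern* is a nonzero $\mathbf a\in\mathbb Z^K$ with all $|a_j|\le M-1$. Its size is $|\operatorname{supp}\mathbf a|$, and it is *small* if its size is at most $k$. For $1\le\ell\le k$, put
$$
\mathcal N_\ell(\mathbf a)=\Big\{j\notin\operatorname{supp}\mathbf a:\ (\mathbf G\mathbf a)_j^2>\frac{\|\mathbf G\mathbf a\|^2}{D\ell}\Big\}.
$$
These sets increase with $\ell$, and $|\mathcal N_\ell(\mathbf a)|\le D\ell$.

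Define *admissible* patterns recursively. Every pattern with support $\{i\}$ is admissible. If $\mathbf a$ is small and admissible and $\ell\le k$, then every pattern obtained by giving nonzero values to $\ell$ indices of $\mathcal N_\ell(\mathbf a)$ is admissible.

Let $B$ consist of $i$ and all the sets $\mathcal N_k(\mathbf a)$ with $\mathbf a$ small and admissible. This set is deterministic and contains the support of every admissible pattern.

**Lemma 1.** *There are at most $(ep)^{-n}$ admissible patterns of size $n$, and hence at most $p^{-k}$ small ones. The set $B$ is a $\big(1+Dkp^{-k},\,1/(k\sqrt D)\big)$-window of $i$.*

*Proof.* There are at most $2M$ initial patterns and at most $2^n$ sequences of step sizes leading to size $n$. A step of size $\ell$ has at most $(eD)^\ell(2M)^\ell$ choices. The total is at most $(4eMD)^n=(ep)^{-n}$. The bound on $|B|$ follows.

If $\mathbf a$ is small and $j\in\mathcal N_k(\mathbf a)$, then $\mathbf G\succeq\mathbf I$ gives
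$$
\frac{\|\mathbf a\|}{\sqrt{Dk}}<|(\mathbf G\mathbf a)_j|\le\sqrt k\,\|\mathbf a\|\max_{l\in\operatorname{supp}\mathbf a}|J_{jl}|.
$$
So $j$ is adjacent to $\operatorname{supp}\mathbf a$ at level $1/(k\sqrt D)$. Connectedness follows by induction. ∎

**Exploration of a cluster:** Let $(\mathbf x',\mathbf v',\mathbf r')$ be a conditionally independent copy of $(\mathbf x,\mathbf v,\mathbf r)$ given $(\mathbf v_B,\mathbf r_B)$. Both triples have the same law, and $\mathbf v'_B=\mathbf v_B$, $\mathbf r'_B=\mathbf r_B$. Define $\tilde{\mathbf x}'$ and $\boldsymbol\xi'$ as in (4), and put
$$
\mathbf u=(\tilde{\mathbf x}-\tilde{\mathbf x}')/2 .
$$
For $j\in B$, the entry $u_j=(x_j-x_j')/2$ is an integer.

If $u_i\ne0$, let $\mathbf a$ equal $\mathbf u$ at $i$ and zero elsewhere. While $\mathbf a$ is small, repeat the following step:

- Find the least $\ell\le k$ for which $\mathcal N_\ell(\mathbf a)$ contains at least $\ell$ indices with $u_j\ne0$. Stop if there is none.
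- Set $a_j=u_j$ at the $\ell$ smallest such indices.

All patterns encountered are admissible. For the final one, define the interaction
$$
I=\mathbf a^T\mathbf G(\mathbf u-\mathbf a).
$$

**Lemma 2.** *There is $C_1\ge1$, depending only on $M$, with the following property. Put $\rho=C_1s\sqrt{\kappa p}$ and $\tau=12\rho ks$, and suppose $\rho\le1$. Let $\mathcal E$ be the event that $u_i\ne0$ and either the final pattern is not small or $|I|>\tau/4$. Then $\mathbb P(\mathcal E)\le9e^{-k}$.*

*Proof.* We first bound the size. Fix a pattern $\mathbf a$ with support $S\subseteq B$. Let $\nu_S$ be the posterior of $\mathbf x_S$ given $(\mathbf v_B,\mathbf r_B)$, and let $\nu_S^0$ be its posterior given $\mathbf v_S$. The conditional Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\mathbb P(\mathbf u_S=\mathbf a_S)
&=\sum_{\mathbf c}\mathbb E\big[\nu_S(\mathbf c)\nu_S(\mathbf c-2\mathbf a_S)\big]
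\le\sum_{\mathbf c}\mathbb E\sqrt{\nu_S(\mathbf c)\nu_S(\mathbf c-2\mathbf a_S)}\\
&\le\sum_{\mathbf c}\mathbb E\sqrt{\nu^0_S(\mathbf c)\nu^0_S(\mathbf c-2\mathbf a_S)}
\le e^{-s'\|\mathbf a\|^2/2}\le p^{|S|}.
\end{aligned}
$$
Here $\mathbf c$ ranges over $\mathcal X^S$. Each nonzero term of the last sum is a Gaussian integral equal to $M^{-|S|}e^{-s'\|\mathbf a\|^2/2}$. By Lemma 1, the final pattern fails to be small with probability at most $\sum_{n>k}e^{-n}\le e^{-k}$.

Next, fix a small admissible $\mathbf a$ and put $w=\mathbf a^T\mathbf G\mathbf a$. Each of the bounds
$$
|\mathbf a^T\boldsymbol\xi|\le\sqrt{2ksw},\qquad
\Big|\sum_{j\notin\operatorname{supp}\mathbf a\,\cup\,\mathcal N_k(\mathbf a)}(\mathbf G\mathbf a)_j\tilde x_j\Big|\le C_0s\sqrt{pk}\,\|\mathbf G\mathbf a\| \tag{7}
$$
fails with probability at most $2e^{-ks}$, for a suitable $C_0=C_0(M)$. The first is a Gaussian tail bound. For the second, (6) bounds the variance by $V=4M^2p\|\mathbf G\mathbf a\|^2$ and each summand by $h=2M\|\mathbf G\mathbf a\|/\sqrt{Dk}$. Bernstein's inequality then applies at level $\sqrt{2Vks}+hks$.

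The same bounds hold for the primed copy. Thus (7) holds for both copies and all small admissible patterns, except with probability at most $8p^{-k}e^{-ks}\le8e^{-k}$.

Suppose these bounds hold and the exploration stops at a small $\mathbf a$. Fewer than $k$ indices of $\mathcal N_k(\mathbf a)$ have $u_j\ne0$. By the stopping rule, the $\ell$-th largest value of $|(\mathbf G\mathbf a)_j|$ among them is at most $\|\mathbf G\mathbf a\|/\sqrt{D\ell}$. They therefore contribute at most $2M\sqrt{k/D}\,\|\mathbf G\mathbf a\|$ to $|I|$. The other indices are covered by (7). Since $\|\mathbf G\mathbf a\|^2\le\kappa sw$, we obtain
$$
|I|\le C_1s\sqrt{pk}\,\|\mathbf G\mathbf a\|\le\rho\sqrt{ksw}. \tag{8}
$$

Finally, $\mathbf r_B=\mathbf r_B'$ implies $2(\mathbf G\mathbf u)_B=(\boldsymbol\xi'-\boldsymbol\xi)_B$. Hence
$$
|w+I|=|\mathbf a^T\mathbf G\mathbf u|\le\sqrt{2ksw}.
$$
Together with (8), this gives $\sqrt w\le3\sqrt{ks}$. Substituting into (8) gives $|I|\le3\rho ks=\tau/4$. ∎

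**Lemma 3.** *Let $\mu$ and $\nu$ be the posteriors of $x_i$ given $(\mathbf v,\mathbf r)$ and $(\mathbf v_B,\mathbf r_B)$, respectively. For distinct $\alpha,\beta\in\mathcal X$,*
$$
\mu(\alpha)\nu(\beta)\le e^\tau\mu(\beta)\nu(\alpha)+\mathbb P(\mathcal E\mid\mathbf v,\mathbf r).
$$

*Proof.* Condition on $\mathbf v,\mathbf r,\mathbf v',\mathbf x_{B^c}$ and $\mathbf x'_{B^c}$. Up to terms free of $\mathbf x_B$, the log-likelihood of $\mathbf r$ for the original is
$$
\mathbf r_B^T\tilde{\mathbf x}_B-\tfrac12\tilde{\mathbf x}^T\mathbf G\tilde{\mathbf x}.
$$
Up to a constant, the log-likelihood of $\mathbf r_B$ for the copy is
$$
-\tfrac12\big(\mathbf r_B-(\mathbf G\tilde{\mathbf x}')_B\big)^T\mathbf G_{BB}^{-1}\big(\mathbf r_B-(\mathbf G\tilde{\mathbf x}')_B\big).
$$
Expanding shows that this equals $\mathbf r_B^T\tilde{\mathbf x}'_B-\frac12\tilde{\mathbf x}'^T\mathbf G\tilde{\mathbf x}'$, up to terms free of $\mathbf x_B'$. Put $\mathbf t=\tilde{\mathbf x}+\tilde{\mathbf x}'$. The conditional probability of $(\mathbf x_B,\mathbf x'_B)$ is then proportional to
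$$
\exp\Big(-\tfrac{s'}2\|\mathbf v_B-\mathbf x_B\|^2-\tfrac{s'}2\|\mathbf v_B-\mathbf x'_B\|^2+\mathbf r_B^T\mathbf t_B-\tfrac14\mathbf t^T\mathbf G\mathbf t-\mathbf u^T\mathbf G\mathbf u\Big).
$$

Suppose the exploration ends at a small $\mathbf a$. Exchange $x_j$ and $x_j'$ for $j\in\operatorname{supp}\mathbf a$. Only the last term changes, because $\mathbf u$ becomes $\mathbf u-2\mathbf a$. The probability is multiplied by $e^{4I}$.

The exchange preserves the zeros of $\mathbf u_B$, and $\mathcal N_\ell(-\mathbf c)=\mathcal N_\ell(\mathbf c)$ for every pattern $\mathbf c$. The new exploration therefore visits the negatives of the original patterns and ends at $-\mathbf a$. So the exchange is an involution.

It thus maps $\{x_i=\alpha,x_i'=\beta\}\setminus\mathcal E$ injectively into $\{x_i=\beta,x_i'=\alpha\}$, reducing probabilities by a factor of at most $e^\tau$. Now average over the variables other than $(\mathbf v,\mathbf r)$. Given this pair, $(x_i,x_i')$ has law $\mu\otimes\nu$, and the claim follows. ∎

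*Proof of Theorem 1.* Let $\alpha$ maximize $\mu$ and let $\beta$ maximize $\nu$. If they differ, divide the inequality of Lemma 3 by $\nu(\beta)\ge\max\{\nu(\alpha),1/M\}$. Using $\mu(\beta)\le1-\mu(\alpha)$, we get
$$
\mu(\alpha)-\mu(\beta)\le(e^\tau-1)(1-\mu(\alpha))+M\,\mathbb P(\mathcal E\mid\mathbf v,\mathbf r).
$$
This also holds when $\alpha=\beta$. Taking expectations gives
$$
P_i(B)\le e^\tau P_i^*+9Me^{-k}.
$$

Put $\Lambda=\log(1/P_i^*)$ and choose $k=\lceil\Lambda+s+\log(9M)\rceil$. By (1), $s/2\le\Lambda\le\kappa s$. Hence, for some $C_2=C_2(M)$,
$$
\log\frac{P_i(B)}{P_i^*}\le\tau+e^{-s}\le C_2s^2\sqrt{\kappa p}\,\Lambda\le\frac\theta2\Lambda,
$$
provided $C_M$ is large enough. Moreover, $k$ is bounded in terms of $(s,\kappa,M)$. Lemma 1 supplies uniform values of $b$ and $\delta$. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

**Proof Sketch:** We first emulate windowed detection using independent random seeds at the transmit antennas. We then extract the seeds from the fine digits of $\mathbf z$. All constants and choices in this appendix are uniform over $\mathcal H(s,\kappa)$, and so are independent of $N$ and $K$.

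A *program* starts from an array $\mathbf A$ with $K$ rows and a fixed number of columns. At each of finitely many steps, it appends the columns $\mathbf J\psi(\mathbf A)$ to the current array, where $\psi$ is a row-wise MLP that may depend on the step. Its output is a row-wise MLP of the final array. Programs can be composed and run in parallel. Each is Lipschitz in the Frobenius norm, with a uniform constant.

**Lemma 4.** *Every program with input $\mathbf z$ is computed exactly by a ChannelNet.*

*Proof.* Take $d$ larger than the total number of columns, and let $\phi^{(1)}(y)=(y,0,\dots,0)$. Then $\mathbf Z^{(1)}$ stores $\mathbf z$. For $t<L$, let $\psi^{(t)}$ write the next MLP output of the program in unused columns, with zeros elsewhere. Column $d$ is never used, so column $d$ of $\mathbf R^{(t+1)}$ equals $-\mathbf y$.

Let $\phi^{(t+1)}$ subtract this column from every column. Then (2) gives $\mathbf Z^{(t+1)}=\mathbf Z^{(t)}+\mathbf J\mathbf F^{(t)}$, which appends the required columns. Use the output MLP of the program as $\psi^{(L)}$. ∎

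A *seed* $\boldsymbol\Omega$ is an array independent of $(\mathbf x,\mathbf z)$, whose rows are *i.i.d.* with a fixed law having finite fourth moments. Consider arrays $\mathbf A=\mathbf A(\mathbf J,\mathbf z,\boldsymbol\Omega)$ with a fixed number of columns.

- The array is *tame* if its rows have uniformly bounded fourth moments.
- The array is *approximable* if, for each $\eta>0$, one program with input $(\mathbf z,\boldsymbol\Omega)$ has output $\hat{\mathbf A}$ with $\mathbb E\|\hat{\mathbf A}-\mathbf A\|_F^2\le\eta K$ throughout $\mathcal H(s,\kappa)$.

Concatenations and linear combinations preserve both properties.

**Lemma 5.** *Let $\mathbf A$ be tame and approximable.*

1. *If $g$ is continuous on $[s,\kappa s]$, then $g(\mathbf J)\mathbf A$ is approximable.*
2. *If $\psi$ is continuous and the row-wise image $\psi(\mathbf A)$ is tame, then $\psi(\mathbf A)$ is approximable.*

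*Proof.* For the first claim, approximate $g$ uniformly by a polynomial and use $\mathbb E\|\mathbf A\|_F^2=\mathcal O(K)$.

For the second, multiply $\psi$ by a continuous compactly supported cutoff, with values in $[0,1]$, that equals one on the ball of radius $R$. The mean squared change in row $i$ is at most
$$
\big(\mathbb E\|\psi(\mathbf A_i)\|^4\;\mathbb P(\|\mathbf A_i\|>R)\big)^{1/2},
$$
which tends to zero uniformly as $R\to\infty$. Approximate the resulting function uniformly by a piecewise linear one. Then approximate $\mathbf A$ to an accuracy that is small relative to the Lipschitz constant of this MLP. ∎

**Lemma 6.** *Fix an integer $b\ge1$, $0<\delta\le1$ and $\eta>0$. There is a seeded detector whose array of one-hot decisions is approximable, and whose SER is at most*
$$
K^{-1}\sum_iP_i(B_i)+5\eta
$$
*for every $\mathbf H\in\mathcal H(s,\kappa)$ and every choice of $(b,\delta)$-windows $B_i$.*

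*Proof.* Define the loss of a probability vector on $\mathcal X$ as the mass it assigns to wrong symbols. Fix $i$, and write $B=B_i$ and $\mathbf t_i=(\mathbf v_B,\mathbf r_B)$.

**Step 1: Smoothing.** Given $\mathbf x$ and $\mathbf v_{B^c}$, the density of $\mathbf t_i$ has the form
$$
\varphi_1(\mathbf v_B-\mathbf x_B)\,\varphi_2\big(\mathbf r_B+\mathbf G_{BB}\,m(\mathbf v_B)-\mathbf c\big).
$$
Here $\mathbf c$ is constant, and $\varphi_1,\varphi_2$ are centered Gaussian densities with covariances $\mathbf I/s'$ and $\mathbf G_{BB}$. We have $\mathbf I\preceq\mathbf G_{BB}\preceq\kappa s\mathbf I$ and $0\le dm/dv\le sM^2$. So the gradient of this density has uniformly bounded $L^1$ norm.

Consequently, adding $\mathcal N(0,h^2\mathbf I)$ noise to $\mathbf t_i$ changes its joint law with $x_i$ by at most $Ch$ in total variation. Average the optimal one-hot rule over this noise. The result is a $(\sqrt M/h)$-Lipschitz rule $q_i$ with expected loss at most $P_i(B_i)+Ch$.

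**Step 2: Sketching.** Let $\mathbf S_{t,\ell}$ be independent diagonal matrices of uniform signs, taken from the seed. For $0\le n<b$ and $1\le\ell\le T$, form
$$
\mathbf W^{n,\ell}=(\mathbf J\mathbf S_{1,\ell})\cdots(\mathbf J\mathbf S_{n,\ell})\,[\mathbf v,\mathbf r].
$$
Let $\mathbf w_i\in\mathbb R^{2bT}$ collect their $i$-th rows.

For independent centered variables, $\mathbb E(\sum_jc_jX_j)^4\le3(\sum_jc_j^2)^2\max_j\mathbb EX_j^4$. The same bound holds when the $X_j$ are arbitrary variables multiplied by fresh independent signs. It follows that $\mathbf z,\mathbf v,\mathbf r$ and all the partial products above are tame. By (3), (4) and Lemma 5, they are approximable.

For $j\in B$, choose a path $i=j_0,\dots,j_n=j$ in the window with $n<b$. Consider
$$
\frac1T\sum_{\ell=1}^T\Big(\prod_{t=1}^n\frac{(\mathbf S_{t,\ell})_{j_tj_t}}{J_{j_{t-1}j_t}}\Big)\mathbf W_i^{n,\ell}.
$$
Sign products for distinct index sequences are orthonormal. Given $(\mathbf v,\mathbf r)$, the summands are therefore independent with mean $(v_j,r_j)$. The mean squared error is at most
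$$
T^{-1}(\kappa s/\delta)^{2n}\max_l\mathbb E(v_l^2+r_l^2).
$$
Thus there is a linear map $\mathbf L_i$, depending on the channel and the signs, with
$$
\|\mathbf L_i\|\le\sqrt b\,\delta^{-b},\qquad\mathbb E\|\mathbf L_i\mathbf w_i-\mathbf t_i\|^2\le C/T.
$$
Choose $h$ small and then $T$ large. The rule $q_i(\mathbf L_i\mathbf w_i)$ has expected loss at most $P_i(B_i)+\eta$. As a function of $\mathbf w_i$, it has a uniform Lipschitz bound.

**Step 3: A finite list of rules.** Choose $R$ with $\mathbb P(\|\mathbf w_i\|>R)\le\eta$ uniformly. By the Arzelà–Ascoli theorem, there are continuous rules $g_1,\dots,g_J$ such that every rule with the above Lipschitz bound is within $\eta$ of one of them on the ball of radius $R$. Let $R_{ic}$ be the expected loss of $g_c(\mathbf w_i)$ given the signs. Then
$$
\mathbb E\min_cR_{ic}\le P_i(B_i)+3\eta.
$$

**Step 4: Selecting a rule.** From the seed, take $n_0$ independent uniform symbol vectors $\mathbf x^{[t]}$ and standard Gaussian vectors $\mathbf n^{[t]}$. Form
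$$
\mathbf z^{[t]}=\mathbf J\mathbf x^{[t]}+\mathbf J^{1/2}\mathbf n^{[t]}.
$$
Compute their sketches with the same signs and with fresh noise in (3). These sketches are also tame and approximable. Given the signs, antenna $i$ now holds $n_0$ independent copies of $(x_i,\mathbf w_i)$, independent of the actual transmission.

Let $\hat R_{ic}$ be the empirical losses on these copies. Choose probabilities $\pi_{ic}\propto\exp(-\hat R_{ic}\log J/\eta)$, and put $\hat q_i=\sum_c\pi_{ic}g_c(\mathbf w_i)$. The entropy of these probabilities is at most $\log J$, so
$$
\sum_c\pi_{ic}\hat R_{ic}\le\min_c\hat R_{ic}+\eta.
$$
Also, $\mathbb E\max_c|\hat R_{ic}-R_{ic}|\le J/\sqrt{n_0}$. For $n_0\ge(2J/\eta)^2$, the expected loss of $\hat q_i$ is at most $P_i(B_i)+5\eta$. The array $(\hat q_i)_i$ is approximable by Lemma 5.

**Step 5: Hard decisions.** Sample a symbol from $\hat q_i$ by comparing a fresh uniform seed variable with the cumulative sums of $\hat q_i$. The error probability equals the expected loss. Replacing these comparisons by continuous ramps of width $h'$ changes the one-hot output with probability $\mathcal O(Mh')$. Letting $h'\to0$ and using Lemma 5 shows that the one-hot array is approximable. ∎

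**Lemma 7.** *For every seed law and $\eta>0$, there is an MLP $\chi$ with the following property. For each $\mathbf H\in\mathcal H(s,\kappa)$, the pair $(\mathbf x,\mathbf z)$ can be coupled with $(\mathbf z',\boldsymbol\Omega')$ so that $(\mathbf x,\mathbf z',\boldsymbol\Omega')$ has the law of $(\mathbf x,\mathbf z,\boldsymbol\Omega)$ and*
$$
\mathbb E\|\mathbf z-\mathbf z'\|^2+\mathbb E\|\chi(\mathbf z)-\boldsymbol\Omega'\|_F^2\le\eta K.
$$

*Proof.* Since $\mathbf J\succeq s\mathbf I$, we may write $\mathbf z=\mathbf a+\sqrt s\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian and independent of $(\mathbf x,\mathbf a)$. Partition the line into cells $[lh,(l+1)h)$, and let $U_j$ be the fractional part of $z_j/h$.

Given $(\mathbf x,\mathbf a)$ and the cell of each coordinate, the $z_j$ are independent truncated Gaussians. Let $U_j'$ be the conditional distribution function evaluated at $z_j$. Let $z_j'$ be a fresh draw from the same conditional law. Then $(\mathbf x,\mathbf z')$ has the law of $(\mathbf x,\mathbf z)$, and the $U_j'$ are *i.i.d.* uniform and independent of $(\mathbf x,\mathbf z')$. Also $|z_j-z_j'|\le h$.

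On the cell of $z_j$, the log-density varies by at most $\Delta_j=h(\sqrt s|\zeta_j|+h)/s$. Hence $|U_j-U_j'|\le\min\{1,e^{\Delta_j}-1\}$. This tends to zero in $L^2$ as $h\to0$, uniformly.

Represent the law of a seed row as $\Gamma(U)$, with $U$ uniform and $\Gamma\in L^2[0,1]$. Set $\boldsymbol\Omega'_j=\Gamma(U_j')$. Approximate $\Gamma$ in $L^2$ by a continuous piecewise linear $\tilde\Gamma$ that vanishes at $0$ and $1$. For a positive multiple $R$ of $h$, define
$$
\chi(t)=\tilde\Gamma(t/h-\lfloor t/h\rfloor)\,\mathbf 1\{|t|\le R\}.
$$
This function is an MLP, and
$$
\mathbb E\|\chi(z_j)-\boldsymbol\Omega_j'\|^2\le3\|\Gamma-\tilde\Gamma\|_2^2+3\operatorname{Lip}(\tilde\Gamma)^2\,\mathbb E|U_j-U_j'|^2+3\|\tilde\Gamma\|_\infty^2\,\mathbb P(|z_j|>R).
$$
Choose $\tilde\Gamma$, then $h$, and then $R$. ∎

*Proof of Theorem 2.* Apply Lemma 6 with the $b$ and $\delta$ of Theorem 1. By Jensen's inequality, the seeded detector has SER at most $(\mathrm{SER}^*)^{1-\theta/2}+5\eta$. Choose a program that approximates its one-hot array with mean squared error at most $\eta K$.

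Feed this program $(\mathbf z,\chi(\mathbf z))$, taking the accuracy in Lemma 7 small relative to the program's Lipschitz constant. By Lemma 4, the result is a ChannelNet $f$. Under the coupling, its scores are within mean squared error $4\eta K$ of the one-hot decisions made from $(\mathbf z',\boldsymbol\Omega')$.

A row at distance less than $1/2$ from a one-hot vector gives the same decision. Markov's inequality therefore yields
$$
\mathrm{SER}_f\le(\mathrm{SER}^*)^{1-\theta/2}+21\eta.
$$
By (1),
$$
(\mathrm{SER}^*)^{1-\theta}-(\mathrm{SER}^*)^{1-\theta/2}\ge e^{-\kappa s}(e^{\theta s/4}-1)\ge\theta e^{-\kappa s}.
$$
Taking $\eta=\theta e^{-\kappa s}/21$ completes the proof. ∎

*Proof of Corollary 1.* Put $\Lambda=\log(1/\mathrm{SER}^*)$, so that $\mathrm{SER}_f\le e^{\theta\Lambda}\mathrm{SER}^*$.

Under the first hypothesis, (5) is exponentially small in $s$. If $\Lambda\le\theta^{-1/2}$, then $e^{\theta\Lambda}\le e^{\sqrt\theta}$. Otherwise, $\mathrm{SER}_f\le\exp(-(1-\theta)\theta^{-1/2})$. This proves the first claim.

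Under the second hypothesis, (1) gives $\theta\Lambda\le C_Ms^3\kappa^{3/2}e^{-s/4}$, which is exponentially small in $s$. ∎

## Appendix C: Proof of Theorem 3

**Proof Sketch:** We add a few very accurate dense measurements to $K$ parallel scalar channels. They suffice for ML detection to correct almost all errors. For a query detector, they remain masked by interference until its queries span a vector close to $\mathbf x$.

Put
$$
q=Q(\sqrt s),\qquad\gamma=e^{(1+\epsilon)s/2},\qquad c_1=\frac1{1600M},\qquad C_3=5M^2+\tfrac12\log\frac1{c_1},
$$
and let $\alpha=c_1q/C_3$ and $n=\lfloor\alpha K\rfloor$. Let $\mathbf A\in\mathbb R^{n\times K}$ have *i.i.d.* $\mathcal N(0,\gamma/K)$ entries. Take
$$
\mathbf H=\begin{bmatrix}\sqrt s\,\mathbf I_K\\\mathbf A\end{bmatrix},\qquad\mathbf y=\begin{bmatrix}\mathbf y_0\\\mathbf y_1\end{bmatrix}.
$$
With probability tending to one, $\|\mathbf A\|^2\le5\gamma$. Since $s+5\gamma\le\kappa s$ for large $s$, we then have $\mathbf H\in\mathcal H(s,\kappa)$. It suffices to prove both claims before conditioning on this event.

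**Lemma 8.** *With probability tending to one, $\mathbf y_0$ is such that every subspace $V\subseteq\mathbb R^K$ satisfies*
$$
\mathbb P\big(\operatorname{dist}(\mathbf x,V)^2\le c_1qK\mid\mathbf y_0\big)\le\Big(1+\frac{2M}{\sqrt{c_1q}}\Big)^{\dim V}e^{-4c_1qK}.
$$

*Proof.* Call $j$ ambiguous if $|(\mathbf y_0)_j|\le1/\sqrt s$. With $\varphi$ the standard Gaussian density, this has probability at least
$$
\frac4{M\sqrt s}\,\varphi\Big(\sqrt s+\frac1{\sqrt s}\Big)\ge\frac qM.
$$
So at least $qK/(2M)$ indices are ambiguous, with probability tending to one. At an ambiguous index, the two most likely symbols are $\pm1$, and their likelihood ratio lies in $[e^{-2},e^2]$. Every symbol therefore has posterior probability below $0.9$.

Fix $\mathbf b\in\mathbb R^K$. Given $\mathbf y_0$, the events $|x_j-b_j|\ge1$ are independent, and each has probability at least $0.1$ at an ambiguous index. Hoeffding's inequality gives
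$$
\mathbb P\big(\|\mathbf x-\mathbf b\|^2\le4c_1qK\mid\mathbf y_0\big)\le e^{-qK/(400M)}=e^{-4c_1qK}.
$$
Take a union bound over a $\sqrt{c_1qK}$-net of the ball of radius $M\sqrt K$ in $V$. ∎

*Proof of Theorem 3.*

**ML detection.** Put $p_0=e^{-s/2}$. The candidate $\mathbf x-2\mathbf u$ is at least as likely as $\mathbf x$ with probability at most
$$
\mathbb E\,e^{-\|\mathbf H\mathbf u\|^2/2}=p_0^{\|\mathbf u\|^2}\big(1+\gamma\|\mathbf u\|^2/K\big)^{-n/2}.
$$
There are at most $(2eM/t)^{tK}$ error patterns of size $tK$, and each has $\|\mathbf u\|^2\ge tK$. The probability of exactly $tK$ errors is thus at most $\sqrt{1+\gamma}\,e^{K\Psi(t)}$, where
$$
\Psi(t)=t\log\frac{2eMp_0}t-\frac\alpha2\log(1+\gamma t).
$$
Put $t_0=\exp(-e^{\epsilon s/4})$. Since $\alpha$ is of order $p_0/\sqrt s$, the following hold for large $s$:

- If $t_0\le t\le1/\gamma$, then $\Psi(t)\le t\,(e^{\epsilon s/4}-\alpha\gamma/4)<0$.
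- If $1/\gamma\le t\le p_0/s$, then $\Psi(t)\le(p_0/s)\log(2eMs)-(\alpha/2)\log2<0$.
- If $p_0/s\le t\le1$, then $\Psi(t)\le2Mp_0-(\alpha/2)(\epsilon s/2-\log s)<0$.

By continuity, $\max_{[t_0,1]}\Psi<0$. Summing over the number of errors proves the first claim.

**Query detectors.** We may fix the detector's randomness and regard its queries as products with $\mathbf A$ or $\mathbf A^T$. Let $\bar{\mathbf x}$ be the symbol vector nearest to $\mathbf y_0/\sqrt s$. Add $\mathbf A\bar{\mathbf x}$ as a first query and $\mathbf A\hat{\mathbf x}$ as a last query, where $\hat{\mathbf x}$ is the output.

After $t$ queries, let $V_t$ and $U_t$ be the spans of the vectors multiplied by $\mathbf A$ and $\mathbf A^T$, respectively. Put $\beta=\gamma q$, which exceeds one for large $s$. Define
$$
\mathcal D_t=\{\operatorname{dist}(\mathbf x,V_t)^2>c_1qK\},\qquad
\mathcal G=\{\|\mathbf y_1-\mathbf A\bar{\mathbf x}\|^2\le10M^2\beta n\}.
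$$
Since $\mathbb E(x_j-\bar x_j)^2\le8M^2q$, the law of large numbers gives $\mathbb P(\mathcal G)\to1$.

Now condition on a $\mathbf y_0$ satisfying Lemma 8. Define a reference law $\mathbb P_0$ that keeps the laws of $\mathbf x$ and $\mathbf A$, but draws
$$
\mathbf y_1\sim\mathcal N(\mathbf A\bar{\mathbf x},\beta\mathbf I).
$$
Under $\mathbb P_0$, the vector $\mathbf x$ is independent of all queries and answers.

We use the standard Gaussian conditioning property (see, e.g., [19]). For a fixed input and the answers to $t$ adaptive queries, an *i.i.d.* Gaussian matrix has conditional law
$$
\hat{\mathbf A}+\boldsymbol\Pi_{U_t}^\perp\mathbf A'\boldsymbol\Pi_{V_t}^\perp.
$$
Here $\hat{\mathbf A}$ is determined by the queries and answers, $\mathbf A'$ is an independent copy of the matrix, and $\boldsymbol\Pi^\perp$ projects onto the orthogonal complement.

Let $\mathcal F_t$ be generated by $\mathbf x$, $\mathbf y_1$ and the first $t\ge1$ answers. As base measure, take the product of the laws of $\mathbf x$ and $\mathbf A$ with Lebesgue measure for $\mathbf y_1$. The density of $\mathbb P$ is the standard Gaussian density at $\mathbf y_1-\mathbf A\mathbf x$. Averaging over $\mathbf A'$ shows that its density on $\mathcal F_t$ is the value of a Gaussian density with covariance
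$$
\mathbf I+\frac\gamma K\operatorname{dist}(\mathbf x,V_t)^2\,\boldsymbol\Pi_{U_t}^\perp.
$$
On $\mathcal D_t$, for $t\le n$, this value is at most $(2\pi)^{-n/2}(c_1\beta)^{-(n-t)/2}$.

The density of $\mathbb P_0$ is already $\mathcal F_1$-measurable. On $\mathcal G$, it is at least $(2\pi\beta)^{-n/2}e^{-5M^2n}$. Therefore
$$
\frac{d\mathbb P}{d\mathbb P_0}\Big|_{\mathcal F_t}\le e^{C_3n}\beta^{t/2}\le e^{c_1qK}\beta^{t/2}\qquad\text{on }\mathcal G\cap\mathcal D_t. \tag{9}
$$

Choose $c>0$ so small that, for large $K$ and all $t\le cK+2$, we have $t\le n$ and
$$
\beta^{t/2}\le e^{c_1qK},\qquad\Big(1+\frac{2M}{\sqrt{c_1q}}\Big)^t\le e^{c_1qK}.
$$
The subspace $V_{t+1}$ is determined by $\mathbf y_1$ and the first $t$ answers, so $\mathcal D_{t+1}\in\mathcal F_t$. By (9) and Lemma 8,
$$
\mathbb P(\mathcal G\cap\mathcal D_t\cap\mathcal D_{t+1}^c)\le e^{2c_1qK}\,\mathbb P_0(\mathcal D_{t+1}^c)\le e^{-c_1qK}.
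$$
Lemma 8 also bounds $\mathbb P(\mathcal D_1^c)$, because $V_1$ is determined by $\mathbf y_0$.

Sum over $t$ and remove the conditioning on $\mathbf y_0$. With probability tending to one, every $\mathcal D_t$ holds. The last subspace contains $\hat{\mathbf x}$, so $\|\mathbf x-\hat{\mathbf x}\|^2>c_1qK$. Each wrong symbol contributes at most $4M^2$, which proves the second claim. ∎

The converse also holds for complex systems, with different constants. Regard $\mathbf H$ as a complex channel, whose real representation is $\operatorname{diag}(\mathbf H,\mathbf H)$. A $T$-query detector for it yields a $(2T+1)$-query detector for $\mathbf H$ by simulating the second transmission.
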